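\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{The Suboptimality Gap of Group Relative Policy Optimization:\\ A Short Proof of Its Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group relative policy optimization (GRPO) is a standard algorithm for training language models to reason. \citet{zhou2026} proved that its iterates are consistent and that its rescaled suboptimality gap converges to a weighted sum of $\chi^2$ variables, without assuming that the optimal parameter is identifiable. We give a short, self-contained proof of this theorem. We show that the iterates converge at the root-$n$ rate to a single random maximizer, in the flat directions as well as the curved ones, and we expand around that point. A scalar telescoping sum and a characteristic function estimate then give the limit law. No convergence theorem or central limit theorem for stochastic approximation is invoked. The argument also shows that, when the maximizers are interior points, the convexity, common Hessian and weak strong concavity assumptions can be dropped.
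\end{abstract}

\section{Introduction}

Reinforcement learning is now a routine stage in the training of large language models. A widely used algorithm for this stage is group relative policy optimization \citep[GRPO,][]{shao2024}, which draws several outputs for a prompt and compares each reward with the average of the group. \citet{zhou2026} developed a statistical theory for it. Their analysis culminates in their Theorem 8: the parameter $\theta_n$ obtained after $n$ updates approaches the set of maximizers, and $n$ times its \textit{suboptimality gap} converges in distribution to a weighted sum of independent $\chi^2_1$ variables. The oracle and optimality properties of the learned policy are corollaries of that theorem.

The difficulty is that the maximizer need not be unique. The original proof follows the projection of $\theta_n$ onto the optimal set, a centre that moves at every step. It separates identifiable from non-identifiable coordinates, bounds the latter by the former, and builds a recursion with random matrix coefficients. Asymptotic normality is then imported from \citet{zhang2016}. This route raises three questions:
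\begin{enumerate}[leftmargin=*]
\item[Q1.] \textit{Is a moving centre necessary?}
\item[Q2.] \textit{Can the limit law be derived without the general theory of stochastic approximation?}
\item[Q3.] \textit{Which assumptions on the optimal set does the limit law need?}
\end{enumerate}
Our contributions answer them in turn.
\begin{enumerate}[leftmargin=*]
\item For Q1, we show that $\theta_n$ converges to one random maximizer $\theta_\infty$, with $\E\|\theta_n-\theta_\infty\|^2=O(1/n)$ (Lemma \ref{lem:limit}). This one estimate supplies consistency, almost sure convergence, the rate, and a fixed centre for the Taylor expansion.
\item For Q2, we derive the limit law directly (Theorem \ref{thm:main}), allowing a random limiting noise covariance as in the original. Beyond calculus and basic integration theory, we use only the convergence of $L^2$-bounded martingales and L\'evy's continuity theorem.
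\item For Q3, we show that the same argument handles a curved optimal set along which the Hessian varies (Proposition \ref{prop:general}). This extension is not needed for Theorem \ref{thm:main}.
\end{enumerate}

\section{Related works}

We draw on the statistical analysis of GRPO (Section \ref{sec:relGRPO}) and on stochastic approximation (Section \ref{sec:relSA}).

\subsection{Statistical theory of GRPO}\label{sec:relGRPO}

The results of \citet{zhou2026} concern either one gradient estimate or the whole training run. Those of the first kind already have an exact form: \citet{gong2026} and \citet{han2026} give the mean squared error of the gradient in closed form, the latter by viewing the estimator as a sample covariance.

For completeness we recall the calculation. Fix a prompt, and let $W_j$ and $R_j$ be the score and the reward minus its mean for the $j$th of $G$ outputs. The GRPO estimator equals
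\[
\frac1G\sum_jW_jR_j-\frac1{G(G-1)}\sum_{j\ne k}W_jR_k ,
\]
where the first term is the oracle estimator. Both $W_j$ and $R_j$ are centred. So for $j\neq k$, the product $W_jR_k$ is uncorrelated with every summand except itself and $W_kR_j$. The mean squared error therefore exceeds that of the oracle by exactly $(\E\|W_1\|^2\,\E R_1^2+\|\E W_1R_1\|^2)/\{G(G-1)\}$, which gives Theorem 2 of \citet{zhou2026}.

Our subject is their Theorem 8, on the whole training run. We know of no proof of it other than the original.

\subsection{Stochastic approximation}\label{sec:relSA}

Three lines of work supply ideas that we use.
\begin{enumerate}[leftmargin=*]
\item \textbf{Isolated optimizers}: The induction that gives a $1/n$ rate is due to \citet{chung1954}. Writing the error as a weighted martingale sum goes back to \citet{sacks1958}; see also \citet{fabian1968}. Our characteristic function estimate is the replacement argument of \citet{lindeberg1922}. For martingale versions with random variances, see \citet{hall1980}.
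\item \textbf{Convergence to a single point}: The descent analysis under the Polyak--\L ojasiewicz (PL) condition is standard \citep{polyak1963,karimi2016}. So is the idea, due to \L ojasiewicz, that a gradient inequality makes the drift summable and the iterates convergent. Stochastic versions appear in \citet{tadic2009}, \citet{wojtowytsch2021} and \citet{dereich2024}.
\item \textbf{Manifolds of optimizers}: The closest earlier limit theorem is that of \citet{dereich2019}. They obtain a Gaussian quadratic form as the limit of the objective gap for averaged iterates, with step sizes $n^{-\gamma}$ and $\gamma<1$. They centre at the projection onto the manifold because the tangential fluctuations are too large to centre at the limit point.
\end{enumerate}
Our observation is that this last obstruction is absent at step size $\beta/n$. The entire error is then of order $n^{-1/2}$, so the classical calculation for an isolated optimizer can be carried out at the random limit.

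\section{Preliminaries}

\subsection{Problem setup}

A prompt $X$ is drawn from a fixed distribution. A policy $\pi_\theta$, with $\theta\in\Theta\subset\R^d$, produces an output $Y$, which receives a reward $Z$. Write
\[
J(\theta)=\E^{\pi_\theta}(Z),\qquad g=\nabla J,\qquad H=\nabla^2J,\qquad \Delta(\pi_\theta)=\max_\Theta J-J(\theta).
\]
Let $\Theta^*$ be the set of maximizers of $J$ in $\Theta$, and $d(\theta,\Theta^*)$ the distance to it. When $\Theta^*$ is closed and convex, $\Pi(\theta)$ denotes the point of $\Theta^*$ nearest to $\theta$. We use $\|\cdot\|$ for the Euclidean and operator norms, and put $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$.

\subsection{A meta-algorithm}

Start from a possibly random $\theta_0\in\Theta$. Iteration $i\ge1$ draws $B$ fresh prompts, and $G$ outputs from $\pi_{\theta_{i-1}}$ for each of them. It then sets
\[
\theta_i=\theta_{i-1}+\eta_i\widehat g_i,\qquad
\widehat g_i=\frac1{BG}\sum_{b=1}^B\sum_{j=1}^G\nabla_\theta\log\pi_{\theta_{i-1}}(Y^{(b,j)}|X^{(b)})\,\big(Z^{(b,j)}-C_i^{(b,j)}\big).
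\]
The baseline $C_i^{(b,j)}$ is either a function of $X^{(b)}$, as in the vanilla and oracle algorithms, or the GRPO baseline $(G-1)^{-1}\sum_{k\ne j}Z^{(b,k)}$.

Let $\F_i$ be the history through iteration $i$. Given the prompt and $\F_{i-1}$, each score has mean zero and is independent of its baseline. Hence
\[
\widehat g_i=g(\theta_{i-1})+\xi_i,\qquad \E(\xi_i|\F_{i-1})=0 .
\]
We write $\Gamma_i=\E(\xi_i\xi_i^\top|\F_{i-1})=\E(\xi_i\xi_i^\top|\theta_{i-1})$.

\section{Main results}

Section \ref{sec:law} states the theorem and the two lemmas behind it. Section \ref{sec:general} gives the extension. Complete proofs are in Appendix \ref{app:proofs}.

\subsection{Group relative policy optimization}\label{sec:law}

Assumptions \ref{a:reward}--\ref{a:WSC} below are, in order, Assumptions 1, 3, 4, 5(b) and 6--9 of \citet{zhou2026}. The first five give consistency.

\begin{assumption}[Bounded reward]\label{a:reward}
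The reward $Z$ is bounded.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a:smooth}
The map $g$ is differentiable and $L$-Lipschitz. The score is uniformly bounded and is continuous in $\theta$.
\end{assumption}
\begin{assumption}[PL condition]\label{a:PL}
For some $\mu>0$, $\|g(\theta)\|^2\ge2\mu\Delta(\pi_\theta)$ on $\Theta$.
\end{assumption}
\begin{assumption}[Learning rate]\label{a:rate}
$\eta_i=\beta/i$ with $\beta\mu>1/2$.
\end{assumption}
\begin{assumption}[Compactness]\label{a:compact}
$\Theta$ is compact.
\end{assumption}

The original proof uses three conventions without listing them. We adopt them throughout.
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
\item The iterates, which are not projected, stay in $\Theta$. Smoothness holds on an open convex set containing $\Theta$, so that Taylor's formula applies.
\item The baselines are uniformly bounded, which is automatic for the vanilla, oracle and GRPO algorithms. Thus $\|\widehat g_i\|\le K$ for a constant $K$.
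\item At least one maximizer is an interior point of $\Theta$. The original proof treats every maximizer as interior, since its Lemma 16 uses $g(\theta^*)=0$ and the PL inequality around $\theta^*$. We do not need (C3) for consistency.
\end{enumerate}

\begin{lemma}[Root-$n$ convergence to a random maximizer]\label{lem:limit}
Under Assumptions \ref{a:reward}--\ref{a:compact}, $\theta_n$ converges almost surely to a random point $\theta_\infty\in\Theta^*$ with $g(\theta_\infty)=0$, and $\|\theta_n-\theta_\infty\|_{L^2}=O(n^{-1/2})$.
\end{lemma}

The reason is that both the drift and the noise accumulated after time $n$ are of order $n^{-1/2}$. Neither bound needs a restoring force along $\Theta^*$. The remaining assumptions concern the limit law.

\begin{assumption}[Hessian matrices]\label{a:Hessian}
$\Theta^*$ is closed and convex. There are a $d\times r$ matrix $Q$ with $Q^\top Q=I_r$ and a negative definite matrix $H^*$ such that, for every $\theta^*\in\Theta^*$, $H(\theta^*)$ has rank $r$ and $Q^\top H(\theta^*)Q=H^*$.
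\end{assumption}
\begin{assumption}[Limiting covariance]\label{a:cov}
$\Gamma_i\to\Gamma$ almost surely, where $\Gamma$ may be random.
\end{assumption}
\begin{assumption}[Weak strong concavity]\label{a:WSC}
$\langle g(\theta),\Pi(\theta)-\theta\rangle\ge\mu\,d^2(\theta,\Theta^*)$ on $\Theta$.
\end{assumption}

Assumptions \ref{a:Hessian} and \ref{a:WSC} enter only through the following deterministic fact.

\begin{lemma}[A common Hessian]\label{lem:Hessian}
Under Assumptions \ref{a:smooth}, \ref{a:Hessian} and \ref{a:WSC}, the matrix $A=-H(\theta^*)$ is the same for all $\theta^*\in\Theta^*$, and its $r$ nonzero eigenvalues lie in $[\mu,L]$.
\end{lemma}

Denote these eigenvalues by $\lambda_1,\dots,\lambda_r$, with orthonormal eigenvectors $q_1,\dots,q_r$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. For a $d\times d$ matrix $M$, define the $r\times r$ matrix
\begin{equation}\label{eq:Sigma}
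\Sigma(M)=\Big(\frac{\beta^2\,q_j^\top Mq_k}{\beta\lambda_j+\beta\lambda_k-1}\Big)_{j,k}
=\beta^2\int_0^1t^{\beta\Lambda-I}\,(q_j^\top Mq_k)_{j,k}\;t^{\beta\Lambda-I}\,dt .
\end{equation}

\begin{theorem}[Consistency \& asymptotic distribution]\label{thm:main}
Under Assumptions \ref{a:reward}--\ref{a:compact}, $d(\theta_n,\Theta^*)\to0$ almost surely, and hence in probability. If Assumptions \ref{a:Hessian}--\ref{a:WSC} hold as well, then
\begin{equation}\label{eq:law}
n\Delta(\pi_{\theta_n})\stackrel d\to\sum_{k=1}^rw_k\chi^2_{1,k}.
\end{equation}
Here the $\chi^2_{1,k}$ are i.i.d.\ $\chi^2_1$ variables independent of $\Gamma$, and $w_1\ge\dots\ge w_r\ge0$ are the eigenvalues of $\frac12\Lambda^{1/2}\Sigma(\Gamma)\Lambda^{1/2}$. All the weights are positive whenever $\Gamma$ is positive definite on the range of $A$.
\end{theorem}

This is Theorem 8 of \citet{zhou2026}. Two details about the weights deserve comment.

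First, take $Q=(q_1,\dots,q_r)$, as their proof does. The substitution $t=e^{-s}$ turns \eqref{eq:Sigma} into their covariance formula, apart from the factor $\beta^2$. That factor comes from their martingale increments but is omitted from their final display.

Second, their statement calls the weights positive without qualification, but this needs some nondegeneracy, which they assume in their Corollary 9. For example, let $Z=Y\in\{0,1\}$, $\pi_\theta(1)=\frac12-\theta^2$, $\Theta=[-\frac12,\frac12]$ and $\theta_0=0$. The assumptions hold with $r=1$ and $\mu=L=2$. The score vanishes at $0$, so $\theta_n=0$ for all $n$ and $w_1=0$.

Table \ref{tab:compare} compares the two proofs. Both begin with the usual $O(1/n)$ bound on the expected gap and end with a quadratic expansion.

\begin{table}[ht]
\centering\small
\caption{The intermediate steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.23\textwidth}p{0.39\textwidth}p{0.28\textwidth}}
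\toprule
Task & \citet{zhou2026} & This paper\\
\midrule
Consistency & Compact level sets & Lemma \ref{lem:limit}\\
Almost sure convergence & Robbins--Siegmund theorem (cited) & Lemma \ref{lem:limit}\\
Rate for the parameter & A second stochastic recursion & Lemma \ref{lem:limit}\\
Structure at the optimum & Their Lemmas 15 and 16 & Lemma \ref{lem:Hessian}\\
Linearization & Moving projections, comparison of two coordinate blocks, random matrices & Differentiability at $\theta_\infty$\\
Asymptotic normality & Limit theorem of \citet{zhang2016} (cited) & Two telescoping sums\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General optimal sets}\label{sec:general}

Lemma \ref{lem:limit} uses nothing about the shape of $\Theta^*$. Consequently the limit law survives without Assumptions \ref{a:Hessian} and \ref{a:WSC}, with weights that depend on which maximizer is reached.

\begin{prop}[Limit law under the PL condition]\label{prop:general}
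Suppose Assumptions \ref{a:reward}--\ref{a:compact} and \ref{a:cov} hold, and every maximizer is an interior point of $\Theta$. Then the nonzero eigenvalues of the random matrix $A=-H(\theta_\infty)$ lie in $[\mu,L]$. Moreover, \eqref{eq:law} holds with $r$, $\lambda_k$ and $q_k$ computed from $A$, and with the $\chi^2$ variables independent of $(A,\Gamma)$.
\end{prop}

\section{Conclusion}

With step size $\beta/n$, each training run selects one maximizer and approaches it at the root-$n$ rate (Lemma \ref{lem:limit}). Expanding at that point reduces the limit law of the suboptimality gap to a scalar calculation in each curved direction (Theorem \ref{thm:main}), and the calculation persists on general optimal sets (Proposition \ref{prop:general}). The argument is specific to this schedule. For more slowly decaying step sizes the tangential error can dominate, and a geometric analysis such as that of \citet{dereich2019} is appropriate.

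\appendix

\section{Proofs}\label{app:proofs}

We abbreviate $g_i=g(\theta_i)$ and $\iota=\sqrt{-1}$. The letter $C$ denotes a deterministic constant that does not depend on any time index and may change from line to line.

\subsection{Group relative policy optimization}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $D_i=\E\Delta(\pi_{\theta_i})$ and $c=L\beta^2K^2/2$. By smoothness, $J(\theta_i)\ge J(\theta_{i-1})+(\beta/i)g_{i-1}^\top\widehat g_i-c/i^2$. Taking expectations gives
\begin{equation}\label{eq:descent}
D_i\le D_{i-1}-\frac\beta i\,\E\|g_{i-1}\|^2+\frac c{i^2}.
\end{equation}
Put $p=2\beta\mu>1$, and choose $C_0\ge c/(p-1)$ such that $iD_i\le C_0$ for $i\le p$. For $i>p$, inequality \eqref{eq:descent}, the PL condition and induction give
\[
iD_i\le(i-p)D_{i-1}+\frac ci\le C_0-\frac{(p-1)C_0}{i-1}+\frac ci\le C_0 .
\]

Now sum \eqref{eq:descent} over $n<i\le2n$. Since $D_{2n}\ge0$ and $\sum_{n<i\le2n}1/i\le1$, the Cauchy--Schwarz inequality yields
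\[
\E\Big(\sum_{n<i\le2n}\frac{\|g_{i-1}\|}i\Big)^2\le\sum_{n<i\le2n}\frac{\E\|g_{i-1}\|^2}i\le\frac{D_n+c/n}\beta\le\frac Cn .
\]
Adding the $L^2$ norms of the blocks that start at $n,2n,4n,\dots$ gives the first bound below. Orthogonality of martingale differences gives the second:
\begin{equation}\label{eq:tails}
\Big\|\sum_{i>n}\frac{\|g_{i-1}\|}i\Big\|_{L^2}\le\frac C{\sqrt n},\qquad
\Big\|\sum_{i>n}\frac{\xi_i}i\Big\|_{L^2}\le\frac K{\sqrt n}.
\end{equation}
Both series converge almost surely, the second because it is an $L^2$-bounded martingale. As $\theta_i-\theta_{i-1}=\beta(g_{i-1}+\xi_i)/i$, the limit $\theta_\infty$ exists, and \eqref{eq:tails} gives the rate.

The limit lies in the closed set $\Theta$, and it is a maximizer because $\E\Delta(\pi_{\theta_\infty})\le\liminf_nD_n=0$ by Fatou's lemma. Finally, $g_i\to g(\theta_\infty)$ and $\sum_i\|g_{i-1}\|/i<\infty$ force $g(\theta_\infty)=0$.
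\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Hessian}]
Let $T=\operatorname{span}(\Theta^*-\Theta^*)$ and $\theta^*\in\Theta^*$. The symmetric matrix $H(\theta^*)$ has rank $r$ and is negative definite on the $r$-dimensional range of $Q$, so it is negative semidefinite. For $v\in\Theta^*-\theta^*$, convexity makes $J$ constant on the segment from $\theta^*$ to $\theta^*+v$. Hence $v^\top H(\theta^*)v=0$, and therefore $H(\theta^*)v=0$. This shows that $T\subset\ker H(\theta^*)$.

Let $\theta^\circ$ be an interior maximizer, so that $g(\theta^\circ)=0$. For $v\perp T$ we have $\Pi(\theta^\circ+tv)=\theta^\circ$. Apply Assumption \ref{a:WSC} at $\theta^\circ+tv$, divide by $t^2$ and let $t\to0$ to get $-v^\top H(\theta^\circ)v\ge\mu\|v\|^2$. Thus $-H(\theta^\circ)$ has kernel $T$, so that $\dim T=d-r$. Its nonzero eigenvalues are at least $\mu$, and at most $L$ by smoothness.

The range of $Q$ meets $T$ only at $0$, because $H^*$ is definite. So every vector has the form $Qy+\tau$ with $\tau\in T$. Then $(Qy+\tau)^\top H(\theta^*)(Qy+\tau)=y^\top H^*y$, which does not depend on $\theta^*$.
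\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consistency is contained in Lemma \ref{lem:limit}. We obtain the limit law in three steps.

\smallskip\noindent\textbf{Step (i): Expansion at the limit point.}
Let $e_i=\theta_i-\theta_\infty$, and write $\|g_i+Ae_i\|=\varepsilon_i\|e_i\|$, with $\varepsilon_i=0$ if $e_i=0$. By the two lemmas, $g$ vanishes at $\theta_\infty$ and has derivative $-A$ there. Hence $\varepsilon_i\le2L$ and $\varepsilon_i\to0$ almost surely. By dominated convergence and Lemma \ref{lem:limit},
\begin{equation}\label{eq:linear}
\E\|g_i+Ae_i\|\le\|\varepsilon_i\|_{L^2}\|e_i\|_{L^2}=o(i^{-1/2}).
\end{equation}
Taylor's formula at the same point gives $\Delta(\pi_{\theta_n})=\frac12e_n^\top Ae_n+o(\|e_n\|^2)$ almost surely. With $U_n=\sqrt n\,(q_1^\top e_n,\dots,q_r^\top e_n)^\top$, it follows that
\begin{equation}\label{eq:quadratic}
n\Delta(\pi_{\theta_n})=\tfrac n2\,e_n^\top Ae_n+o_P(1)=\tfrac12\,U_n^\top\Lambda U_n+o_P(1).
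\end{equation}

\smallskip\noindent\textbf{Step (ii): Reduction to a weighted sum of the noise.}
Fix one of the pairs $(\lambda,q)=(\lambda_k,q_k)$, and put $b=\beta\lambda$ and $x_i=q^\top e_i$. The update reads
\[
x_i=\Big(1-\frac bi\Big)x_{i-1}+\frac\beta i\,q^\top\xi_i+\frac\beta i\,q^\top(g_{i-1}+\lambda e_{i-1}).
\]
Multiply by $i^b$ and use $i^b(1-b/i)=(i-1)^b+O(i^{b-2})$. This gives
\begin{equation}\label{eq:telescope}
i^bx_i-(i-1)^bx_{i-1}=\beta i^{b-1}(q^\top\xi_i+\rho_i),\qquad
|\rho_i|\le|q^\top(g_{i-1}+\lambda e_{i-1})|+\frac Ci\|e_{i-1}\| .
\end{equation}
Summing over $1\le i\le n$ and dividing by $n^{b-1/2}$, we obtain
\begin{equation}\label{eq:sum}
\sqrt n\,x_n=\frac\beta{\sqrt n}\sum_{i=1}^n\Big(\frac in\Big)^{b-1}(q^\top\xi_i+\rho_i).
\end{equation}
The coefficients here are at most $\beta\alpha_{n,i}$, where $\alpha_{n,i}=n^{-1/2}(i/n)^{\beta\mu-1}$. We have $\beta\mu>1/2$, and $n^{-1}\sum_{i\le n}(i/n)^{s-1}\to1/s$ for every $s>0$. Therefore
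\begin{equation}\label{eq:weights}
\max_{i\le n}\alpha_{n,i}\to0,\qquad\sum_{i\le n}\alpha_{n,i}^2\le C,\qquad\sum_{i\le n}\alpha_{n,i}\,i^{-1/2}\le C .
\end{equation}
Since $\lambda q^\top=q^\top A$, estimate \eqref{eq:linear} gives $\E|\rho_i|=o(i^{-1/2})$. By the first and third parts of \eqref{eq:weights}, the contribution of the $\rho_i$ to \eqref{eq:sum} tends to zero in $L^1$. So for fixed $u\in\R^r$,
\begin{equation}\label{eq:martingale}
u^\top U_n=\sum_{i=1}^nc_{n,i}^\top\xi_i+o_P(1),\qquad
c_{n,i}=\frac\beta{\sqrt n}\sum_{k=1}^ru_k\Big(\frac in\Big)^{\beta\lambda_k-1}q_k .
\end{equation}
The vectors $c_{n,i}$ are deterministic, with $\|c_{n,i}\|\le C\alpha_{n,i}$. The same Riemann sums show that $\sum_ic_{n,i}^\top Mc_{n,i}\to u^\top\Sigma(M)u$ for every matrix $M$.

\smallskip\noindent\textbf{Step (iii): The characteristic function.}
The matrix $\Gamma$ may depend on the whole run, so we first use $\Gamma_m$ in its place, for a fixed $m$. Write $c_i=c_{n,i}$, and for $m\le k\le n$ set
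\[
\Phi_k=\exp\Big(\iota\sum_{i\le k}c_i^\top\xi_i-\frac12\sum_{k<i\le n}c_i^\top\Gamma_mc_i\Big).
\]
For $k>m$, the difference $\Phi_k-\Phi_{k-1}$ is an $\F_{k-1}$-measurable factor of modulus at most one, multiplied by
\[
\exp(\iota c_k^\top\xi_k)-\exp(-\tfrac12c_k^\top\Gamma_mc_k).
\]
As $\xi_k$ is bounded and conditionally centred, Taylor's formula shows that this expression has conditional mean $\frac12c_k^\top(\Gamma_m-\Gamma_k)c_k+O(\|c_k\|^3)$ given $\F_{k-1}$. Summing over $k$ and using \eqref{eq:weights}, we get
\begin{equation}\label{eq:lindeberg}
\limsup_{n\to\infty}|\E\Phi_n-\E\Phi_m|\le C\sup_{k>m}\E\|\Gamma_k-\Gamma_m\| .
\end{equation}
As $n\to\infty$, the first $m$ coefficients tend to zero, so $\E\Phi_m\to\E\exp(-\frac12u^\top\Sigma(\Gamma_m)u)$ by dominated convergence.

Now let $m\to\infty$. The $\Gamma_m$ are bounded and converge almost surely, so the right side of \eqref{eq:lindeberg} tends to zero. Since $\Phi_n$ does not depend on $m$, \eqref{eq:martingale} gives
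\[
\E\exp(\iota u^\top U_n)\to\E\exp\big(-\tfrac12u^\top\Sigma(\Gamma)u\big).
\]
By L\'evy's continuity theorem, $U_n\stackrel d\to\Sigma(\Gamma)^{1/2}N$, where $N$ is standard normal and independent of $\Gamma$. Then \eqref{eq:quadratic} yields
\[
n\Delta(\pi_{\theta_n})\stackrel d\to\tfrac12N^\top\Sigma(\Gamma)^{1/2}\Lambda\,\Sigma(\Gamma)^{1/2}N .
\]
The matrix of this quadratic form has eigenvalues $w_1,\dots,w_r$. Diagonalizing it conditionally on $\Gamma$ gives \eqref{eq:law}. The assertion on positivity follows from the integral in \eqref{eq:Sigma}.
\end{proof}

\subsection{General optimal sets}

\begin{proof}[Proof of Proposition \ref{prop:general}]
The eigenvalue bound is known (\citealp{rebjock2023}; \citealp[Lemma 16]{zhou2026}), and we recall its proof. Let $Aq=\lambda q$ with $\|q\|=1$. At $\theta_\infty+tq$, the gap is $\lambda t^2/2+o(t^2)$ and $\|g\|^2=\lambda^2t^2+o(t^2)$. The PL condition therefore gives $\lambda^2\ge\mu\lambda\ge0$. So $A$ lies in the compact set $\mathcal A$ of symmetric matrices with spectrum in $\{0\}\cup[\mu,L]$.

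For $a\in\mathcal A$, define
\[
V(a)=\beta^2\int_0^1a^{1/2}t^{\beta a-I}\,\Gamma\,t^{\beta a-I}a^{1/2}\,dt .
\]
The integrand has norm at most $Ct^{2\beta\mu-2}$, so $V$ is continuous on $\mathcal A$. In an eigenbasis of $a$, the matrix $V(a)$ is $\Lambda^{1/2}\Sigma(\Gamma)\Lambda^{1/2}$, computed from $a$ and padded with zeros. Step (i) holds for random $A$, and gives $n\Delta(\pi_{\theta_n})=\frac12\|\sqrt nA^{1/2}e_n\|^2+o_P(1)$. It thus suffices to prove that, for each $u\in\R^d$,
\begin{equation}\label{eq:goal}
\E\exp(\iota\sqrt n\,u^\top A^{1/2}e_n)\to\E\exp\big(-\tfrac12u^\top V(A)u\big).
\end{equation}

Fix $\delta>0$. By martingale convergence, $\E(A|\F_\ell)\to A$ in $L^2$. Take $\ell$ large, and round $\E(A|\F_\ell)$ to the nearest point of a fine finite net of $\mathcal A$. This produces an $\F_\ell$-measurable matrix $A_\delta\in\mathcal A$ that takes finitely many values and satisfies $\|A_\delta-A\|_{L^2}\le\delta$. On each event $\{A_\delta=a\}$, apply Steps (ii) and (iii) with the positive eigenvalues of $a$ and their eigenvectors. Two points change.
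\begin{itemize}[leftmargin=*]
\item Relations \eqref{eq:telescope} and \eqref{eq:sum} hold pathwise for every unit vector $q$, uniformly in $\lambda\in[\mu,L]$. On $\{A_\delta=a\}$ we have $|q^\top(g_i+\lambda e_i)|\le(\varepsilon_i+\|A_\delta-A\|)\|e_i\|$. So on all these events the contribution of the $\rho_i$ is at most
\[
C\sum_{i\le n}\alpha_{n,i}\big(\varepsilon_{i-1}+\|A_\delta-A\|+1/i\big)\|e_{i-1}\| .
\]
By Cauchy--Schwarz and \eqref{eq:weights}, this has mean at most $C\delta+o(1)$, with $C$ independent of $\delta$.
\item In Step (iii), take $m\ge\ell$ and multiply every $\Phi_k$ by the indicator of $\{A_\delta=a\}$. The indicator is $\F_m$-measurable, so \eqref{eq:lindeberg} still holds.
\end{itemize}
Summing over the finitely many values of $a$ gives
\[
\limsup_{n\to\infty}\Big|\E\exp(\iota\sqrt n\,u^\top A_\delta^{1/2}e_n)-\E\exp\big(-\tfrac12u^\top V(A_\delta)u\big)\Big|\le C\delta .
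\]
As $\delta\to0$, continuity on $\mathcal A$ gives $V(A_\delta)\to V(A)$ in probability and $A_\delta^{1/2}\to A^{1/2}$ in $L^2$. By Lemma \ref{lem:limit} and Cauchy--Schwarz, the latter implies $\sup_n\E\|\sqrt n\,(A_\delta^{1/2}-A^{1/2})e_n\|\to0$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
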